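# No Shortcut to Forgetting: True Data-Deletion Is as Hard as Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chourasia and Shah showed that a deleted record can leak through the requests that other users make after seeing a model. They argued that preventing this requires privacy for the records that remain. Their theorem gives only a bound on membership advantage, which any learner can meet by subsampling, and its attack overwrites the database. We prove that differential privacy itself is necessary, even when users can do nothing but delete. Suppose a curator on $n$ records protects deleted records in the $(\varepsilon,\delta)$ sense, over $n/2$ requests, against a requester who sees one model. Then it can be turned into a differentially private algorithm for the same task on $O(n\log n)$ records. Two requests already give $O(n^2\log n)$. Under their one-sided Rényi guarantee we obtain polynomial overhead once the deletion budget falls below order $pT/n^2$, for $T$ requests and $p$ observed models, and this threshold is tight. It follows that a concept class can be learned with true deletion exactly when its Littlestone dimension is finite, and that convex learning pays the private rate $\sqrt d/n$.

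## 1 Introduction

Data-protection law lets a person demand that her record be erased. Machine unlearning extends this demand to trained models by asking that the updated model resemble one retrained without the record [17, 18, 22]. Retraining always meets this standard, so whatever can be learned can also be unlearned. This is a major attraction over differential privacy (DP), which makes some tasks more costly and others impossible.

Chourasia and Shah [11] showed that the standard does not protect the deleted record. Users react to published models, so the remaining database can depend on a record that has left it. They proposed a definition that accounts for such *adaptive* requests and addressed it with private training. They also argued that privacy for the remaining records cannot be avoided.

*Does forgetting one user really cost as much as protecting all of them?* Their necessity result [11, Theorem 4.5] leaves this open for two reasons. First, it concludes only that membership advantage is at most a constant. Training on a random constant fraction of the data achieves that, so the result excludes no learning task. Second, its requester replaces the whole database with records of its own choosing, a power that the right to erasure does not grant.

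We show that the answer is yes. Our requesters only delete, and the curator may keep secret state and use unlimited computation. From any curator that protects deleted records in the usual $(\varepsilon,\delta)$ sense, we construct a DP algorithm that needs only a logarithmic factor more data (Theorem 3.1). This applies to every statistical task that the curator solves with failure probability $o(1/n)$. At constant failure probability, it yields private empirical risk minimization for every bounded loss.

*Can a weaker guarantee avoid this cost?* The definition in [11] bounds Rényi divergence in one direction only. We show that this does leave room for tasks that no private algorithm can solve, and we determine how much. With $T$ requests and $p$ observed models, the room disappears when the deletion budget drops below order $pT/n^2$ (Proposition 4.1 and Theorem 4.2). Once a constant fraction of users may leave adaptively, even a small constant budget forces private learnability.

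Earlier work shows that DP suffices for several notions of deletion [11, 13, 16], and determines the deletion capacity of DP-based unlearning [19]. Sekhari et al. [22] show that unlearning can outperform DP when the goal is to imitate retraining. Recent sequential guarantees assume non-adaptive requests [5]. Closest to our work after [11], Cohen, Kohen, Nissim and Stemmer [12] construct particular tasks on which retraining exposes undeleted records. They also note that a bulletin board violates the definition of [11], because the choice of whom to delete can carry a message. Our attacks build on that idea. We know of no published result that derives private learnability from deletion for general tasks.

## 2 Preliminaries

### 2.1 Indistinguishability and Differential Privacy

The record domain $\mathcal X$ and model space $\mathcal O$ are countable. For $D=(x_1,\dots,x_n)$, let $D_{-j}$ omit the $j$th record. Let $P_Z$ be the empirical distribution of a database $Z$. Logarithms are natural.

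An algorithm $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(Z)\in E]\le e^\varepsilon\Pr[M(Z')\in E]+\delta$ for all events $E$ and all $Z,Z'$ differing in one record. For $q>1$, the Rényi divergence is $\mathrm R_q(\nu\|\pi)=\frac1{q-1}\log\sum_\theta\nu(\theta)^q\pi(\theta)^{1-q}$. It is at least the KL divergence. By [21, Proposition 10], $\mathrm R_q(\nu\|\pi)\le\varepsilon$ implies

$$\nu(E)\le\big(e^\varepsilon\pi(E)\big)^{1-1/q}.\tag{1}$$

### 2.2 Adaptive Data-Deletion

A *curator* receives $D\in\mathcal X^n$ and publishes a model $\Theta_0$. At each step $t\ge1$ it receives a position $u_t\in[n]$ not named before, and publishes $\Theta_t$. For a fixed sequence $u$ of $t$ requests, let $c_u(\cdot\mid D)$ be the law of $\Theta_t$. However the requests are chosen, fixing the curator's coins shows that

$$\Pr[(u_1,\dots,u_t)=u,\ \Theta_t=\theta\mid D]\le c_u(\theta\mid D).\tag{2}$$

A *$p$-adaptive requester* is a deterministic rule that chooses requests and reads the releases at no more than $p$ fixed steps. It does not receive $D$.

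**Definition 2.1 (Deletion).** Consider any $p$-adaptive requester $Q$ whose $i$th request is always $j$, and any $t$ with $i\le t\le T$. Let $\nu_D$ be the law of $\Theta_t$. A curator satisfies one of the following guarantees *for $(T,p)$* if it holds for all such choices.

- **$(\varepsilon,\delta)$-deletion:** $\nu_D(E)\le e^\varepsilon\nu_{D'}(E)+\delta$ for all $E$ and all $D,D'$ with $D_{-j}=D'_{-j}$.
- **$(q,\varepsilon)$-Rényi deletion:** for every $D$, $\mathrm R_q(\nu_D\|\pi)\le\varepsilon$ for a distribution $\pi$ that depends only on $Q,j,t$ and $D_{-j}$.

The second guarantee is that of [11, Definition 4.1], restricted to deletions, with one change. That definition displays the case $t=i$, while its threat model covers every later release. We require the inequality for each $t\ge i$ separately. Otherwise a curator could hide a record for one step and then republish it.

**Threat model.** The adversary sees a single model, published after the deletion. Since the definition ranges over all requesters, a requester may have the other records built into it, as the adversary in DP does. Nothing is promised about a record before its deletion. Retraining satisfies both guarantees perfectly when $p=0$.

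### 2.3 Utility

An *error function* $\mathrm{err}(\theta;P)\ge0$ satisfies $|\mathrm{err}(\theta;P)-\mathrm{err}(\theta;P')|\le2\,\mathrm{TV}(P,P')$. Examples are the excess risk of any loss with values in $[0,1]$, the maximum error over a family of counting queries, and the rank error of a quantile.

A *$p$-targeted schedule* is a randomized rule that sees $D$ and the releases. It first marks at most $p$ positions, one at a time, and may delete a marked position at any later step. After the last mark it may also delete unmarked positions, each drawn uniformly from those that remain.

**Definition 2.2 (Accuracy).** A curator is *$\alpha$-accurate on $P$ for $(T,p)$* if $\Pr[\mathrm{err}(\Theta_t;P)\le\alpha]\ge0.9$ for $D\sim P^n$, every $p$-targeted schedule and every $0\le t\le T$.

Only $p$ of the deletions are adversarial here, whereas all of them are in the utility requirements of [11, 22]. Some targeting has to be allowed. A curator that publishes one random record, and falls silent once that record is deleted, has perfect deletion and usually survives a few random requests.

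## 3 One Observed Model Forces Differential Privacy

The algorithms below may report failure by returning $\bot$.

**Theorem 3.1 (From deletion to privacy).** *Let $1\le s\le m\le(n-1)/2$ be integers, and put*

$$T=m+1,\qquad\gamma=\binom ms\Big/\binom{n-T}s,\qquad w=\frac{\gamma}{100e^\varepsilon n}.$$

*Suppose a curator satisfies $(\varepsilon,\delta)$-deletion for $(T,1)$ with $\delta\le w/T$. Fix $\varepsilon',\delta',\beta\in(0,1)$, an error function and $\alpha\ge0$. There are $(\varepsilon',\delta')$-DP algorithms $M_1,M_2$ on*

$$N=O\Big(\frac{e^{2\varepsilon}n^{1+1/s}}{\varepsilon'}\log\frac1{w\beta\delta'}\Big)$$

*records with the following properties.*

**(1.)** *$M_1$ returns $\bot$ with probability at most $\beta$. For every distribution $P$ and every $E\subseteq\mathcal O$,*

$$\Pr_{Z\sim P^N}[M_1(Z)\in E]\le\frac{\Pr[\Theta_0\in E]+\Pr[\Theta_T\in E]}{w},$$

*where the curator runs on $D\sim P^n$ with uniformly random requests.*

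**(2.)** *Whenever the curator is $\alpha$-accurate on $P_Z$ for $(T,1)$, we have $\mathrm{err}(M_2(Z);P_Z)\le\alpha+\frac1{150n}$ with probability at least $1-\beta$.*

| Requests $T$ | $s$ | Sufficient $\delta$ | Private sample size $N$ |
|---|---|---|---|
| $2$ | $1$ | $c/n^2$ | $O(n^2\log n)$ |
| $\lceil\log n\rceil+1$ | $\lceil\log n\rceil$ | $n^{-O(\log n)}$ | $O(n\log^2n)$ |
| $\lceil n/2\rceil$ | $\lceil\log n\rceil$ | $c/n^2$ | $O(n\log n)$ |

*Table 1: Theorem 3.1 for large $n$, constant $\varepsilon,\varepsilon',\beta$ and $\delta'=n^{-O(1)}$. Here $c>0$ is a constant.*

In the last row $\gamma=\Omega(1)$. Taking $E$ to be the set of wrong answers, part (1.) shows that any task solved with failure probability $o(1/n)$ is solved privately with failure probability $\beta+o(1)$.

**From non-privacy to tracing.** Tracing attacks are a standard way to prove lower bounds for DP [9, 14]. We need the reverse implication. Its proof adapts the smoothing over nearby databases used in inverse-sensitivity and depth-based mechanisms [2, 6, 15].

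**Lemma 3.2 (Privatize or trace).** *Let $y$ be a random vector in $[N]^n$, and let $Z_y$ be the database it selects from $Z\in\mathcal X^N$. Let $B\ge1$, and let $g(\theta\mid D)\ge0$ satisfy $\sum_\theta g(\theta\mid D)\le B$ for all $D$. Fix an error function, $\alpha\ge0$ and $w,\beta,\varepsilon',\delta'\in(0,1)$. Put $k=2\lceil\frac2{\varepsilon'}\log\frac{3B}{w\beta\delta'}\rceil$. There is an $(\varepsilon',\delta')$-DP algorithm $M$ such that every $Z$ satisfies at least one of the following.*

**(P)** *$\Pr[M(Z)=\bot]\le\beta$, and $\Pr[M(Z)=\theta]\le\mathbb E_y\,g(\theta\mid Z_y)/w$ for all $\theta$. Every model that $M(Z)$ can return has $\mathrm{err}(\theta;P_Z)\le\alpha+2k/N$.*

**(T)** *There are sets $\Gamma(\theta)\subseteq[N]$ of size at most $k$ with*

$$\sum_{\theta:\ \mathrm{err}(\theta;P_Z)\le\alpha}\mathbb E_y\big[g(\theta\mid Z_y)\,\mathbf 1\{\text{no entry of }y\text{ is in }\Gamma(\theta)\}\big]\le w.$$

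**Relaying a secret through deletions.** In case (T), almost every accurate model points to one of the records it was trained on. A requester checks whether the first model points to a guessed value of Alice's record. Depending on the answer, it deletes one of two random groups of users, and then deletes Alice. The last model must point to someone, and the deletion guarantee makes it point to a survivor. It therefore reveals which group was spared.

The failure of privacy thus supplies both the leak and the channel that carries it. For this reason we need no assumption that the correct answer changes when records are deleted.

## 4 One-Sided Deletion Has a Sharp Threshold

The attack above succeeds on a rare event, which Rényi deletion can tolerate. The following example shows that this weakness is real.

**Proposition 4.1 (Deletion without privacy).** *Let $\mathcal X=\mathcal O=\mathbb N$ and $\mathrm{err}(\theta;P)=\max\{P(x<\theta),P(x>\theta)\}$. Consider the curator that publishes a fresh uniformly random surviving record at every step. For $(T,p)$ with $T\le n/2$, it is $0.98$-accurate on every $P$. It satisfies $(0,4pT/n^2)$-deletion, and $(q,4pT/n^2)$-Rényi deletion for every $q$.*

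Error below $1$ on $P_Z$ means finding a point between the minimum and maximum of $Z$. No $(0.1,1/(50N^2))$-DP algorithm does this with probability $3/4$ on all of $\mathbb N^N$, whatever $N$ is [8]. So the bound on $\delta$ in the first row of Table 1 is optimal up to a constant. The next theorem shows that the Rényi budget of this curator is essentially the best available without private learnability.

**Theorem 4.2 (From Rényi deletion to privacy).** *Let $1\le p\le n/2$, $p<T<n$ and $\tau=p(T-p)/n^2$. Suppose a curator satisfies $(q,\varepsilon)$-Rényi deletion for $(T,p)$, where*

$$\varepsilon\le\max\Big\{\frac\tau{16},\ \ \log\frac n{4(n-T)}-\frac q{q-1}\log\frac{5n}p\Big\}.\tag{3}$$

*Fix $\varepsilon',\delta',\beta\in(0,1)$, an error function and $\alpha\ge0$. There is an $(\varepsilon',\delta')$-DP algorithm $M$ on*

$$N=O\Big(e^\varepsilon\Big(\frac{100n^2}\tau\Big)^{q/(q-1)}\cdot\frac{T\log n+\log(1/(\beta\delta'))}{\varepsilon'}\Big)$$

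*records with the following property. Whenever the curator is $\alpha$-accurate on $P_Z$ for $(T,p)$, we have $\mathrm{err}(M(Z);P_Z)\le\alpha+\frac1{150n}$ with probability at least $1-\beta$.*

For $2p\le T\le n/2$, the two results place the threshold between $pT/(32n^2)$ and $4pT/n^2$. The second term of (3) covers any constant budget, provided $p=\Omega(n)$ and the curator keeps working until a sufficiently small constant fraction of the data is left. When $\tau$ and the privacy parameters are constant, $N=\tilde O(n^{3+2/(q-1)})$.

**Peeling.** The requester repeatedly deletes whoever the current model exposes. Each new model must expose someone who is still present. After $p$ rounds a random target has been exposed with probability $\Omega(p/n)$, and the remaining requests relay what was learned. Carlini et al. [10] observed empirically that removing exposed records exposes new ones, and named this the privacy onion effect. Our proof shows that it is forced whenever the task cannot be solved privately with polynomially more data.

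## 5 The Price of True Deletion

We first record the easy direction. Its first claim is folklore.

**Proposition 5.1 (From privacy to deletion).** *Let $M$ be $(\varepsilon,\delta)$-DP on $n$ records, with $n\delta\le0.05$. There is a curator with $(\varepsilon,\delta)$-deletion, and one with $(q,\varepsilon+n\delta)$-Rényi deletion for every $q$. Both work for all $(T,p)$ and keep no secret state. Both are $\alpha$-accurate on every $P$ for which $M$, given $n$ samples, has error at most $\alpha$ with probability at least $0.95$.*

### 5.1 Classification

Let $\mathcal C$ be a class of Boolean functions on a countable domain. Error is misclassification probability, and accuracy is required on every distribution realizable by $\mathcal C$.

**Corollary 5.2 (What can be learned and forgotten).** *Fix $q>1$. The following are equivalent.*

**(1.)** *$\mathcal C$ has finite Littlestone dimension.*

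**(2.)** *For every $\alpha\in(0,1)$, some curator on some $n\ge3$ records is $\alpha$-accurate and satisfies $(1,10^{-3}n^{-2})$-deletion for $(T,p)=(2,1)$.*

**(3.)** *For all $\alpha,\varepsilon\in(0,1)$, some curator on some $n\ge3$ records is $\alpha$-accurate and satisfies $(q,\varepsilon)$-Rényi deletion for $p=\lceil\alpha n/10\rceil$ and $T=2p$.*

In particular, thresholds on the rationals cannot be learned with true deletion from any amount of data. Retraining handles every class of finite VC dimension when requests are non-adaptive.

### 5.2 Convex Losses

**Corollary 5.3 (Dependence on dimension).**

**(1.)** *Consider convex $1$-Lipschitz losses on the unit ball of $\mathbb R^d$, with $n$ large. Under $(1,n^{-3})$-deletion for $(\lceil n/2\rceil,1)$, the minimax excess population risk is*

$$\tilde\Theta\Big(\min\Big\{1,\ \frac1{\sqrt n}+\frac{\sqrt d}n\Big\}\Big).$$

**(2.)** *Consider the excess risk of the loss $\frac12(1-\langle\theta,x\rangle/d)$, with $x\in\{\pm1\}^d$ and rational $\theta\in[-1,1]^d$. If a curator as in Theorem 4.2 is $\frac18$-accurate on every distribution, then $d=O\big(\frac q{q-1}n^2\log n\big)$.*

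Both problems have dimension-free sample complexity under non-adaptive requests. Part (2.) shows that the Rényi guarantee alone also forces about $\sqrt d$ records, without the polynomial loss of the general reduction.

## 6 Conclusions

Protecting deleted records from adaptive requests requires the task to be privately solvable, even if users can only delete. Up to the overheads above, no curator needs less data than one that trains privately and ignores every request.

Our reductions are statistical. They are not computationally efficient, and they do not say that the curator itself is private. We do not know the best exponent in Theorem 4.2. The results do not apply to notions that deliberately permit leakage through other users, such as deletion-as-control [13].

# Appendix

## A Table of Notations

| Term | Meaning |
|---|---|
| Tracer $\Gamma$ | A map from models to sets of records. |
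| $\theta$ traces $v$ | The original record $x_v$ lies in $\Gamma(\theta)$, whether or not $v$ has been deleted. |
| $\Gamma$ is $\xi$-sound | For the random database in question, $\Pr[x_v\in\Gamma(\theta)\mid D_{-v}]\le\xi$ for all fixed $v,\theta$. |
| Suspect of $\theta$ in a set of positions | The least traced position in the set, or its least position if none is traced. |
| Survivor | A position that has not been deleted. |

Our attacks use random choices. We always condition on those choices before applying Definition 2.1, so that the requester is deterministic. When two executions are compared, the curator uses the same coins in both.

## B Proofs for Section 3

### B.1 Proof of Lemma 3.2

Let $\mathrm{dist}$ be Hamming distance, and define

$$F(\theta,Z)=\mathbf 1\{\mathrm{err}(\theta;P_Z)\le\alpha+2k/N\}\ \mathbb E_y\,g(\theta\mid Z_y),\qquad W_l(\theta,Z)=\inf_{\mathrm{dist}(Z,Z')\le l}F(\theta,Z').$$

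Put $a=\varepsilon'/2$. Let $\lambda_l\propto e^{-a|l-k/2|}$ be a probability vector on $\{0,\dots,k\}$. Define weights

$$V(\theta,Z)=\sum_{l=0}^k\lambda_lW_l(\theta,Z),\qquad V(\bot,Z)=w\beta.$$

Let $\Lambda(Z)\ge w\beta$ be their total. The algorithm $M$ samples from $V(\cdot,Z)/\Lambda(Z)$.

**Privacy.** Let $Z,Z'$ be neighbours. For $l\ge1$ we have $W_l(\theta,Z)\le W_{l-1}(\theta,Z')$ and $\lambda_l\le e^a\lambda_{l-1}$. Hence, for every set $E$ of outcomes,

$$V(E,Z)\le e^aV(E,Z')+\lambda_0B.$$

Put $\zeta=\lambda_0B/(w\beta)$. Since $\lambda_0\le e^{-ak/2}$, we have $\zeta\le\delta'/3$. Exchanging $Z$ and $Z'$ above gives $\Lambda(Z')\le(e^a+\zeta)\Lambda(Z)$. Therefore

$$\Pr[M(Z)\in E]\le e^a(e^a+\zeta)\Pr[M(Z')\in E]+\zeta\le e^{\varepsilon'}\Pr[M(Z')\in E]+\delta'.$$

**The two cases.** Note that $W_k\le V\le F$ on $\mathcal O$. If $\sum_\theta W_k(\theta,Z)>w$, then $\Lambda(Z)>w$ and (P) follows.

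Otherwise, choose $\Gamma(\theta)$ among the sets $\Gamma\subseteq[N]$ of size at most $k$ to minimize

$$f(\theta,\Gamma)=\mathbb E_y\big[g(\theta\mid Z_y)\mathbf 1\{\text{no entry of }y\text{ is in }\Gamma\}\big].$$

Suppose $\mathrm{err}(\theta;P_Z)\le\alpha$, and let $Z'$ differ from $Z$ only on a set $\Gamma$ of size at most $k$. The indicator in $F(\theta,Z')$ is $1$, and $Z'_y=Z_y$ whenever $y$ avoids $\Gamma$. So $F(\theta,Z')\ge f(\theta,\Gamma)\ge f(\theta,\Gamma(\theta))$. This gives $W_k(\theta,Z)\ge f(\theta,\Gamma(\theta))$, and summing over $\theta$ proves (T). ∎

**Remark B.1 (Labels as records).** Fix $Z$. Running the curator on $Z_y$ defines a curator whose records are the labels $y_1,\dots,y_n\in[N]$. It inherits either deletion guarantee, because changing one label changes at most one record.

If $N\ge n+k/\xi$, the sets in (T) form a $\xi$-sound tracer. This holds whether $y$ is sampled uniformly with or without replacement. With replacement we have $Z_y\sim P_Z^n$. Accuracy on $P_Z$ then carries over as well, since a schedule can sample the labels itself given the records.

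### B.2 The Relay Attack

**Proposition B.2.** *Assume the hypotheses of Theorem 3.1, and put $\xi=\big(300\,(e^\varepsilon n)^{1+1/s}\big)^{-1}$. There is no random database, $\xi$-sound tracer and set $\mathcal G\subseteq\mathcal O$ satisfying both of the following.*

*(i) Under every $1$-targeted schedule, each of $\Theta_0,\Theta_T$ lies in $\mathcal G$ with probability at least $0.9$.*

*(ii) Under uniformly random requests, each of $\Theta_0,\Theta_T$ has probability at most $w$ of lying in $\mathcal G$ and tracing nobody.*

*Proof.* Suppose they exist. We will use $ne^\varepsilon\xi\le1/300$, $w\le1/300$ and $T\delta\le w$.

**Step 1: deleted records are rarely traced.** Consider a $1$-adaptive requester that may depend on $D_{-v}$ and that deletes $v$ at a fixed step. Let $E$ be an event determined by $\Theta_T$ and $D_{-v}$. Then

$$\Pr[E,\ \Theta_T\text{ traces }v]\le e^\varepsilon\xi\Pr[E]+\delta.\tag{4}$$

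To see this, condition on $D_{-v}$. Let $\Theta'_T$ be the release when $x_v$ is replaced by a conditionally independent copy. The deletion guarantee lets us replace $\Theta_T$ by $\Theta'_T$ at the price of a factor $e^\varepsilon$ and an additive $\delta$. Since $\Theta'_T$ has the same law as $\Theta_T$ and is independent of $x_v$, soundness gives (4).

**Step 2: two rare events.** In this step the requests are uniformly random. We apply (4) for each fixed request sequence and then average.

Let $E_0$ be the event that $\Theta_T\in\mathcal G$ and no survivor is traced. On $E_0$, either nobody is traced or a deleted position is. By (ii) and (4),

$$\Pr[E_0]\le w+T\big(e^\varepsilon\xi\Pr[E_0]+\delta\big),\qquad\text{so}\quad\Pr[E_0]\le3w.\tag{5}$$

Let $K$ count the positions traced by $\Theta_T$ among the first $m$ deleted. Apply (4) to each of these positions, with $E$ the event that at least $l-1$ of the others are traced. This gives

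$$\Pr[K\ge l]\le me^\varepsilon\xi\Pr[K\ge l-1]+m\delta.$$

We have $m(m-1)\cdots(m-s+1)\ge(m/e)^s$, so $\gamma\ge(m/(en))^s$. Iterating the recursion,

$$\Pr[K\ge s]\le(me^\varepsilon\xi)^s+2m\delta\le\frac{\gamma\,(e/300)^s}{e^\varepsilon n}+2w\le3w.\tag{6}$$

**Step 3: the attack.** Choose a uniform target $j$, and uniformly random disjoint ordered $m$-tuples $A,A'$ of other positions. Draw a guess $z$ from the law of $x_j$ given $D_{-j}$. Under hypothesis $H_1$, the record $x_j$ equals $z$. Under $H_0$, it is a conditionally independent copy.

The requester deletes $A'$ if $z\in\Gamma(\Theta_0)$, and deletes $A$ otherwise. Its last request is $j$.

The test forms the set $I$ of the first $s$ positions other than $j$ that $\Theta_T$ traces, or all of them if there are fewer than $s$. Put $\gamma_l=\binom ml/\binom{n-T}l$, which is non-increasing in $l$. If $\Theta_T\in\mathcal G$ and $I\subseteq A$, the test accepts with probability $\gamma/\gamma_{|I|}$. Otherwise it rejects.

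Let $r_b$ be the acceptance probability under $H_b$. Conditioning on $(j,D_{-j},z,A,A')$ fixes both the requester and the test. Hence

$$r_1\le e^\varepsilon r_0+\delta.\tag{7}$$

If $A'$ is deleted, then given the whole execution, $A$ is a uniform $m$-subset of the $n-T$ survivors. In that case the test accepts with conditional probability exactly $\gamma$ if $\Theta_T\in\mathcal G$ and $I\cap A'=\emptyset$, and never accepts otherwise.

**Step 4: the bound on $r_0$.** Under $H_0$, the tuple $A'$ is deleted with probability at most $\xi$. This contributes at most $\xi\gamma\le w$.

If $A$ is deleted, acceptance implies $K\ge s$ when $|I|=s$, and implies $E_0$ when $|I|<s$. The sequence $(A,j)$ is uniform. By (2), (5) and (6), this case contributes at most $6w$. Thus $r_0\le7w$.

**Step 5: the bound on $r_1$.** Let $J$ be the suspect of $\Theta_0$ in $[n]$. Let $\Sigma$ be the $1$-targeted schedule that marks $J$, deletes a uniform ordered $m$-tuple $A'$ of other positions, and then deletes $J$. Under $H_1$, the requester acts as $\Sigma$ does whenever $j=J$ and $J$ is traced. Therefore

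$$r_1\ge\frac\gamma n\Pr_\Sigma\big[\Theta_0\text{ traces someone},\ \Theta_T\in\mathcal G,\ \Theta_T\text{ traces nobody in }A'\big].$$

The first two conditions fail with probability at most $0.1+w$ and $0.1$.

For the third, fix a tuple $A'$. On the event $J\notin A'$, the position $J$ is also the suspect in $[n]\setminus A'$. A requester can compute that suspect without knowing the records in $A'$. So (4) bounds by $m(e^\varepsilon\xi+\delta)$ the probability that $J\notin A'$ and someone in $A'$ is traced after the requests $(A',J)$.

Each tuple avoiding $J$ is drawn with probability $\frac{(n-1-m)!}{(n-1)!}$, and there are $\frac{n!}{(n-m)!}$ tuples in all. The third condition therefore fails with probability at most

$$\frac n{n-m}\,m(e^\varepsilon\xi+\delta)\le\frac1{300}+2w.$$

It follows that $r_1\ge3\gamma/(4n)=75e^\varepsilon w$. But (7) and Step 4 give $r_1\le8e^\varepsilon w$, a contradiction. ∎

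### B.3 Proof of Theorem 3.1

Apply Lemma 3.2 with $g=c_\emptyset+\mathbb E_u\,c_u$, where $u$ is a uniform sequence of $T$ requests. Take $B=2$ and $N=n+\lceil k/\xi\rceil$, with $\xi$ as in Proposition B.2. This $N$ has the stated order.

**(1.)** Use the zero error function, and sample $y$ without replacement. If any $Z$ satisfied (T), Remark B.1 would contradict Proposition B.2 with $\mathcal G=\mathcal O$. So every $Z$ satisfies (P). When $Z\sim P^N$ we have $Z_y\sim P^n$, and averaging (P) over $Z$ proves the claim.

**(2.)** Use the given error function, and sample $y$ with replacement. If the curator is $\alpha$-accurate on $P_Z$, then $\mathcal G=\{\theta:\mathrm{err}(\theta;P_Z)\le\alpha\}$ satisfies (i). Case (T) would give (ii), so (P) holds. Finally, $2k/N\le2\xi\le1/(150n)$. ∎

## C Proofs for Section 4

### C.1 Proof of Proposition 4.1

**Accuracy.** A draw from $P$ has error above $0.98$ with probability at most $0.04$. Given $D$, each position is published at step $t$ with probability at most $2/n$. The failure probability is therefore at most $0.08$.

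**Deletion.** Fix $Q,j,t$ and $D_{-j}$. Let $\mathcal E$ be the event that position $j$ is published in a release that $Q$ reads. Until $\mathcal E$ occurs, the requests do not depend on $x_j$. So $\mathcal E$ is the same event for all values of $x_j$, and $\Pr[\mathcal E]\le2p/n$.

Let $\Pr_0$ refer to an arbitrary reference value of $x_j$. For every value of $x_j$, position $v\ne j$ is published at step $t$ with probability at most

$$\frac{\Pr_0[v\text{ survives step }t]+\Pr_0[\mathcal E,\ v\text{ is deleted by step }t]}{n-t}.$$

The first terms give the reference law. The second terms sum to at most $\Pr[\mathcal E]\,T/(n-T)\le4pT/n^2$. This proves $(0,4pT/n^2)$-deletion.

Normalize the displayed measure and map each $v$ to $x_v$. The resulting $\pi$ does not depend on $x_j$, and $\nu_D\le(1+4pT/n^2)\pi$. This proves the Rényi bound. ∎

### C.2 The Peeling Attack

**Proposition C.1.** *Assume the hypotheses of Theorem 4.2. Put $\psi=\tau/(100n^2)$ and $\xi=e^{-\varepsilon}\psi^{q/(q-1)}$. There is no distribution $P$ and $\xi$-sound tracer for $D\sim P^n$ with the following property: under every $p$-targeted schedule, each $\Theta_t$ with $t\le T$ traces someone with probability at least $0.8$.*

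*Proof.* Suppose they exist. Note that $\xi\le\psi$ and $n^2\psi\le1/400$.

**Step 1: deleted records stay untraced.** Consider a $p$-adaptive requester that may depend on $D_{-v}$ and that deletes $v$ at a fixed step $i\le t$. Apply (1) to the event $\{\theta:x_v\in\Gamma(\theta)\}$, and average over $x_v$ using concavity. Since $\pi$ does not depend on $x_v$,

$$\Pr[\Theta_t\text{ traces }v]\le(e^\varepsilon\xi)^{1-1/q}=\psi.\tag{8}$$

Call a schedule *ranked* if it fills its $T$ request slots in a fixed order, as follows. For each slot it gives every unassigned position $v$ a key, and chooses the least key, breaking ties by position. The key may depend on the slot, $v$, $x_v$, the schedule's coins, and those of $\Theta_0,\dots,\Theta_{p-1}$ already published. We claim that every ranked schedule satisfies

$$\Pr[\Theta_t\text{ traces a position deleted by step }t]\le n^2\psi.\tag{9}$$

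Fix $v$ and $i\le t$. Consider the requester that puts $v$ in slot $i$ and fills the other slots by the same rule, ignoring $v$. It does not use $x_v$, so (8) applies to it. Whenever the original schedule puts $v$ in slot $i$, the two executions coincide, because removing a losing position does not change the winner of any other slot. A union bound over $(v,i)$ proves (9).

**Step 2: peeling.** Let $J_0,J_1,\dots,J_{p-1}$ be the successive suspects among the survivors, when the suspect $J_l$ of $\Theta_l$ is deleted at step $l+1$. For $0\le t<p$, define a schedule $\Sigma_t$:

- It deletes $J_0,\dots,J_{t-1}$ at steps $1,\dots,t$.
- It reserves $J_t$ for step $T$.
- At steps $t+1,\dots,T-1$ it deletes other positions, in decreasing order of independent uniform numbers $U_v\in[0,1]$.

This schedule is ranked and $p$-targeted. Let $\mathcal H_t$ be the event that each of $\Theta_t$ and $\Theta_T$ traces someone, and traces only positions that survive at that time. By assumption and (9),

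$$\Pr_{\Sigma_t}[\mathcal H_t]\ge1-0.4-2n^2\psi\ge\tfrac12.$$

On $\mathcal H_t$, the model $\Theta_t$ traces $J_t$.

**Step 3: the attack.** Fix an integer $1\le L\le n$. Independently draw a uniform target $j$, records $D_{-j}\sim P^{n-1}$, guesses $z_1,\dots,z_L\sim P$, and uniform numbers $U_{a,v}\in[0,1]$ for $0\le a\le L$ and $v\in[n]$. Write $\omega$ for all of these.

The *default* schedule reserves $j$ for step $T$. At steps $1,\dots,p-1$ it deletes the suspect of the latest release among the survivors other than $j$. It fills the remaining $T-p$ slots in decreasing order of $U_{0,v}$. This schedule is ranked.

The attacking requester follows the default until it is *triggered*. This happens at the first $t<p$ at which some guess lies in $\Gamma(\Theta_t)$ and no survivor $v<j$ is traced. It then takes the least $a$ with $z_a\in\Gamma(\Theta_t)$, and fills slots $t+1,\dots,T-1$ in decreasing order of $U_{a,v}$.

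Given $\omega$, this is a $p$-adaptive requester whose last request is always $j$. Let $\pi_\omega$ be the distribution that Definition 2.1 provides for $\Theta_T$. Let $v^*$ be the least position other than $j$ traced by $\Theta_T$. The tests below fail if there is none.

Now let $a^*\in[L]$ be uniform and put $x_j=z_{a^*}$. Consider a test that looks at $v^*$ and the numbers $U$. Run $\Sigma_t$ with the numbers $U_{a^*,v}$. Suppose that for each $t$, on $\mathcal H_t\cap\{J_t=j\}$, the test succeeds with probability at least $\kappa$ given the data, requests and releases. We claim that

$$\Pr[\text{the attack succeeds}]\ge0.49\,\kappa p/n.\tag{10}$$

First let the requester ignore all guesses except $z_{a^*}$. On $\mathcal H_t\cap\{J_t=j\}$ it deletes $J_0,\dots,J_{t-1}$, is triggered at time $t$, and makes exactly the requests of $\Sigma_t$. The target $j$ is independent of the execution of $\Sigma_t$, so this event has probability at least $1/(2n)$. These $p$ events are disjoint, which gives success probability at least $\kappa p/(2n)$.

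The ignored guesses are independent of this experiment. They change it only if one of them lies in some $\Gamma(\Theta_l)$ with $l<p$. That has conditional probability at most $Lp\xi\le1/400$, which proves (10).

**Step 4: small budgets.** Take $L=1$. The test accepts if $v^*$ is among the $T-p$ positions with the largest $U_{0,v}$. These numbers are independent of the execution of $\Sigma_t$, so $\kappa=(T-p)/n$. By (10), the acceptance probability when $x_j=z_1$ is $r_1\ge0.49\tau$.

Suppose instead that $x_j\sim P$ is independent of $\omega$. The requester is then triggered with probability at most $p\xi$. The default schedule deletes all $T-p$ positions with the largest $U_{0,v}$. So, without a trigger, acceptance means that a deleted position is traced. By (9), the acceptance probability is $r_0\le p\xi+n^2\psi\le\tau/50$.

Let $r$ be the acceptance probability when $\Theta_T$ is replaced by a draw from $\pi_\omega$. Convexity and data processing give $\mathrm{KL}(\mathrm{Ber}(r_b)\|\mathrm{Ber}(r))\le\varepsilon$ for $b=0,1$. KL divergence dominates squared Hellinger distance, so $|\sqrt{r_b}-\sqrt r|\le\sqrt\varepsilon$. Hence

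$$2\sqrt\varepsilon\ge\sqrt{r_1}-\sqrt{r_0}>\tfrac12\sqrt\tau,\qquad\text{that is,}\quad\varepsilon>\tau/16.$$

**Step 5: large budgets.** Take $L=\lceil n/(4(n-T))\rceil$. The test outputs the $a\in[L]$ that minimizes $U_{a,v^*}$, and succeeds if this is $a^*$.

Under $\Sigma_t$, the survivors hold the $n-T$ smallest numbers among $n-t-1$ unmarked positions. The execution depends on these numbers only through their ordering, which is independent of their order statistics. On $\mathcal H_t$, the conditional mean of $U_{a^*,v^*}$ is therefore at most $(n-T)/(n-t)\le2(n-T)/n$. The other $L-1$ numbers at $v^*$ are independent and uniform. So the test errs with conditional probability at most $(L-1)\cdot2(n-T)/n\le1/2$. By (10), the attack succeeds with probability greater than $p/(5n)$.

On the other hand, $a^*$ is independent of $\omega$. Given $\omega$, the sets $E_a$ of models on which the test outputs $a$ are disjoint. By (1) and concavity, the success probability is at most

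$$\mathbb E_\omega\,\frac1L\sum_{a=1}^L\big(e^\varepsilon\pi_\omega(E_a)\big)^{1-1/q}\le(e^\varepsilon/L)^{1-1/q}.$$

Thus $\varepsilon>\log L-\frac q{q-1}\log\frac{5n}p$. Together with Step 4, this contradicts (3). ∎

### C.3 Proof of Theorem 4.2

The peeling schedule depends on the tracer, so the tracer must work for all request sequences at once. We therefore take $g=\sum_uc_u$, summed over every sequence of at most $T$ requests. Apply Lemma 3.2 with $B=n^{T+1}$, $w=0.1$ and sampling with replacement. Take $N=n+\lceil k/\xi\rceil$, with $\xi$ as in Proposition C.1.

Suppose the curator is $\alpha$-accurate on $P_Z$ and that (T) holds. By (2), under any schedule, the probability that $\Theta_t$ has error at most $\alpha$ and traces nobody is at most $0.1$. Under a $p$-targeted schedule, $\Theta_t$ then traces someone with probability at least $0.8$. By Remark B.1 this contradicts Proposition C.1. Hence (P) holds, and $2k/N\le2\xi\le1/(150n)$. ∎

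## D Proofs for Section 5

### D.1 Proof of Proposition 5.1

Publishing $M(D)$ once and repeating it gives $(\varepsilon,\delta)$-deletion and the required accuracy.

For Rényi deletion, let $D^{(j)}$ be $D$ with $x_j$ replaced by a fixed record. Publish, and then repeat, a model $\theta$ drawn with probability

$$\min\Big\{\Pr[M(D)=\theta],\ e^\varepsilon\min_j\Pr[M(D^{(j)})=\theta]\Big\},$$

placing the leftover mass on a fixed model $\theta_\circ$. By DP, each $j$ removes mass at most $\delta$. The leftover is thus at most $n\delta\le0.05$, which gives accuracy.

For each $j$, the output law is dominated by $e^\varepsilon$ times the law of $M(D^{(j)})$, plus mass $n\delta$ at $\theta_\circ$. This measure does not depend on $x_j$ and has total mass at most $e^{\varepsilon+n\delta}$. Normalizing it gives $\pi$. ∎

### D.2 Proof of Corollary 5.2

We use two known results.

- A class of finite Littlestone dimension has $(\varepsilon,\delta)$-DP PAC learners for all parameters, with sample size logarithmic in $1/\delta$ [7].
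- A class of infinite Littlestone dimension has no $(0.1,\delta')$-DP learner on $N$ samples with error and failure probability $1/16$, if $\delta'\le c/(N^2\log N)$ for a suitable constant $c>0$ [1].

The first result and Proposition 5.1 show that (1.) implies (2.) and (3.).

Conversely, take $\alpha=\beta=10^{-4}$ and $\varepsilon'=0.1$. Under (2.), Theorem 3.1 applies with $m=s=1$. Under (3.), take $\varepsilon=\alpha^2/1600\le\tau/16$ and apply Theorem 4.2. In both cases $N$ grows logarithmically in $1/\delta'$, so we can arrange $\delta'\le\min\{10^{-4},c/(N^2\log N)\}$.

If $P$ is realizable and $Z\sim P^N$, then $P_Z$ is realizable. Replace $\bot$ by a fixed hypothesis. The resulting algorithm $M$ has expected empirical error at most $\alpha+\beta+1/450$. Swapping one record for an independent copy and using DP gives

$$\mathbb E\,\mathrm{err}(M(Z);P)\le e^{0.1}\,\mathbb E\,\mathrm{err}(M(Z);P_Z)+\delta'<\tfrac1{256}.$$

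Markov's inequality and the second result imply (1.). ∎

### D.3 Proof of Corollary 5.3

**(1.)** There is an $(\varepsilon,\delta)$-DP learner with expected excess risk $O\big(1/\sqrt n+\sqrt{d\log(1/\delta)}/(\varepsilon n)\big)$ [3]. Round its output to a rational point. Markov's inequality and Proposition 5.1 then give the upper bound.

The lower bound $\Omega(1/\sqrt n)$ is classical and holds without privacy. For linear losses, constant $\varepsilon'$ and $\delta'=o(1/N)$, every $(\varepsilon',\delta')$-DP algorithm has excess empirical risk $\tilde\Omega(\min\{1,\sqrt d/N\})$ with probability at least $1/3$ on some database [4]. Rescale the loss to $[0,1]$, and apply Theorem 3.1(2.) as in the last row of Table 1, with $\beta=1/4$ and $\delta'=n^{-3}$. This gives $\alpha+O(1/n)=\tilde\Omega(\min\{1,\sqrt d/n\})$. The classical bound absorbs the term $O(1/n)$.

**(2.)** We construct a tracer using the inner-product test of [14]. Draw $\mu$ uniformly from $[-1,1]^d$, and let $P$ be the product distribution with mean $\mu$. Define

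$$\Gamma(\theta)=\{x:\langle\theta,x-\mu\rangle\ge d/(4n)\}.$$

By Hoeffding's inequality, this tracer is $e^{-d/(32n^2)}$-sound.

Let $S=\sum_vx_v$. Given $D$, the coordinates of $(1+\mu)/2$ are independent Beta variables whose parameters sum to $n+2$, and $\mathbb E[\mu\mid D]=S/(n+2)$. A $\mathrm{Beta}(a,b)$ variable is sub-Gaussian with variance proxy $1/(4(a+b+1))$ [20]. For a fixed request sequence, the release $\Theta$ is independent of $\mu$ given $D$. Hence

$$\Pr\big[\langle\Theta,S-(n+2)\mu\rangle<-d/4\big]\le e^{-d/(32(n+2))}.\tag{11}$$

Suppose $d\ge C\frac q{q-1}n^2\log n$ for a large constant $C$. The sum of (11) over the at most $n^n$ request sequences is then below $0.01$. By Markov's inequality, the same sum conditioned on $\mu$ is at most $0.1$ with probability at least $0.9$. By symmetry, $\|\mu\|_1\ge d/2$ with probability $1/2$. Fix a $\mu$ with both properties.

The excess risk is $(\|\mu\|_1-\langle\theta,\mu\rangle)/(2d)$, so a model with error at most $1/8$ has $\langle\theta,\mu\rangle\ge d/4$. If it also traces nobody, then $\langle\theta,S-n\mu\rangle<d/4$, and the event in (11) occurs. By (2), every release under a $p$-targeted schedule therefore traces someone with probability at least $0.8$.

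Finally, $\tau\ge n^{-2}$, and (3) gives $\varepsilon\le\log n$. For large $C$, the soundness parameter $e^{-d/(32n^2)}$ is thus at most the $\xi$ of Proposition C.1. This contradicts that proposition. ∎
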